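# The sharp threshold of nonconvex $\ell_p$ minimization for Gaussian phase retrieval of a given signal with sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many complex Gaussian quadratic measurements $\ell_p$ minimization needs to recover a given $k$-sparse signal $x\in\mathbb C^n$. We treat every fixed $0<p<1$ in the regime $k\to\infty$, $n/k\to\infty$. The transition from failure to exact recovery occurs at $m=(T_p(x)+o(k))\log(n/k)$, where $T_p(x)$ is determined by the least cost of steering a planar Brownian motion onto a circle of random radius. For the hardest signals the threshold is $C_*(p)k\log(n/k)$. We bound $C_*(p)$ above and below by closed-form expressions of order $p$ whose ratio is less than $2.33$. The results concern global minimizers and signals chosen independently of the measurements.

**Keywords.** Nonconvex optimization; Phase transition; Sampling complexity; Sparse phase retrieval; Stochastic control.

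## 1. Introduction

In phase retrieval one observes $|Ax|^2$ for a known matrix $A\in\mathbb C^{m\times n}$ and seeks $x$ up to a unimodular factor. A $k$-sparse signal is determined among $k$-sparse vectors by $4k-2$ generic measurements [1]. A standard recovery model is
$$
\min_{z\in\mathbb C^n}\|z\|_p^p\qquad\text{s.t. } |Az|^2=|Ax|^2. \tag{1.1}
$$
For $p=1$ and Gaussian $A$, it succeeds when $m\gtrsim k\log(n/k)$; see [2] for the real case and [3] for the complex case. Xia and Zhou [4], extending a theorem of Chartrand and Staneva on linear measurements [5], obtained for $0<p\le1$ the sufficient condition
$$
m\gtrsim k+pk\log(n/k). \tag{1.2}
$$
Their argument uses a restricted isometry property, and the constant is unspecified.

How far can (1.2) be improved? The lower bound of [6] for linear measurements shows that the order $pk\log(n/k)$ is necessary for recovering all sparse signals at once. It gives neither the constant nor a bound for an individual signal. For linear measurements and $p=1$, the sharp constants are due to Donoho and Tanner [7]. For linear measurements and $p<1$, the bounds in [8] are sharp as $m/n\to1$, and [9] studies global minimizers by the replica method. Information-theoretic limits for support recovery in noisy phase retrieval appear in [10]. To our knowledge, the threshold of (1.1) has not been determined for any fixed $0<p<1$.

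We determine it for every such $p$ and every given signal, up to $o(k\log(n/k))$, when $k\to\infty$ and $n/k\to\infty$. Below the threshold, we construct a vector with the same measurements as $x$ and a smaller $\ell_p$ quasi-norm. The construction selects columns of $A$ one at a time, so that the $m$ measurements evolve as controlled Brownian motions. Above the threshold, we show that any such vector, however it is found, would yield a control cheaper than the optimum.

Several ingredients have precedents. The union bound over nested levels comes from Derrida's generalized random energy model [11]. Lemma 4.4 is a form of the Boué–Dupuis–Borell formula [12, 13], iterated as in the control representation of the Parisi functional [14]. Successive column selection is used in sparse regression codes [15], and incremental algorithms driven by a control are used for spin glasses [16]. Our final correction step is a version of the $\ell_p$ quotient property [17]. The constant $4/(4-\pi)$ and Lemma 4.1(a) occur in the study of condition numbers in phase retrieval [18].

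## 2. Notations

A standard complex Gaussian variable has independent $\mathcal N(0,\frac12)$ real and imaginary parts. The entries of $A$ are independent variables of this kind. Signals are normalized by $\|x\|_2=1$, and $\langle z,x\rangle=x^*z$. We say that (1.1) *recovers* $x$ if its minimizers are exactly the vectors $cx$ with $|c|=1$.

Vector norms always carry a subscript. For a random variable $Y$, set $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ and $\operatorname{Var}Y=\|Y-\mathbb EY\|^2$. We write $\operatorname{sgn}z=z/|z|$ and identify $\mathbb C$ with $\mathbb R^2$ when taking gradients.

Throughout, $0<p<1$ is fixed, and
$$
\eta=1-\frac\pi4,\qquad \gamma_p=\frac p2\cdot\frac{(1-p)^{1-p}}{(1-p/2)^{2-p}},\qquad c_p=\gamma_p^{2/(2-p)}.
$$
The ratio $c_p/p$ tends to $1/2$ as $p\to0$ and to $1$ as $p\to1$. The letter $C$ denotes constants depending only on $p$ and on the number $\varepsilon$ in Theorem 3.2.

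## 3. Main Results

Let $R$, $\xi$ and $B$ be independent. Here $\xi$ is standard complex Gaussian, $R$ has the law of $|\xi|$, and $B$ is a complex Brownian motion with $\mathbb E|B_t|^2=t$. Let $\mathcal F_t$ be generated by $R$, $\xi$ and $(B_s)_{s\le t}$.

**Definition 3.1.** A *control* is a progressively measurable complex process $(b_t)_{0\le t\le\tau}$, with deterministic horizon $\tau\ge0$, whose cost $J(b)$ is finite. Its *cost* and *displacement* are
$$
J(b)=\int_0^\tau\big(\mathbb E|b_t|^2\big)^{1-p/2}dt,\qquad W(b)=B_\tau+\int_0^\tau b_t\,dt.
$$
For $q,\sigma\ge0$, set
$$
V_p(q,\sigma)=\inf\big\{J(b):\ |qR+\sigma\xi+W(b)|=R\ \text{ almost surely}\big\},
$$
where the infimum includes the choice of $\tau$.

**Definition 3.2.** For a unit vector $x$ and a vector $u$ supported in $\operatorname{supp}x$, set
$$
g(u)=\|x\|_p^p-\|u\|_p^p,\qquad q(u)=|\langle u,x\rangle|,\qquad \sigma(u)=\sqrt{\|u\|_2^2-q(u)^2}.
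$$
Taking suprema over such $u$ with $g(u)>0$, define
$$
T_p(x)=\sup_u\left(\frac{g(u)}{V_p(q(u),\sigma(u))}\right)^{\frac2{2-p}},\qquad
s_p(x)=\sup_u\left(\frac{g(u)}{\|x-u\|_2^p}\right)^{\frac2{2-p}}.
$$

Thus $g(u)$ is the amount saved by replacing $x$ with $u$. The proofs show that $V_p$ is the normalized price of restoring the measurements with columns outside the support. Since $g(u)\le\|x-u\|_p^p$, Hölder's inequality gives $s_p(x)\le\|x\|_0$. Equality holds when the nonzero entries of $x$ have equal moduli.

The first theorem bounds these quantities.

**Theorem 3.1.** *Let $0<p<1$, $q,\sigma\ge0$ and $d^2=(1-q)^2+\sigma^2$. Then*
$$
\eta^{1-p/2}\,d^p/\gamma_p\le V_p(q,\sigma)\le d^p/\gamma_p. \tag{3.1}
$$
*Consequently, every unit vector $x$ satisfies*
$$
c_p\,s_p(x)\le T_p(x)\le\frac4{4-\pi}\,c_p\,s_p(x). \tag{3.2}
$$

The main result identifies the threshold.

**Theorem 3.2.** *Fix $0<p<1$ and $\varepsilon>0$. Let $k\to\infty$ and $n/k\to\infty$, and let $x\in\mathbb C^n$ run through any deterministic sequence of $k$-sparse unit vectors. With probability tending to one, the following hold.*

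*(i) If $m\ge(T_p(x)+\varepsilon k)\log(n/k)$, then (1.1) recovers $x$.*

*(ii) If $m\le(T_p(x)-\varepsilon k)\log(n/k)$, then some $z$ satisfies $|Az|=|Ax|$ and $\|z\|_p<\|x\|_p$.*

Maximizing over signals gives the best leading constant in (1.2) for a given signal. Set
$$
C_*(p)=\sup_x\frac{T_p(x)}{\|x\|_0},
$$
where $x$ ranges over unit vectors of all dimensions.

**Theorem 3.3.** *Fix $0<p<1$ and $\varepsilon>0$, and let $k\to\infty$, $n/k\to\infty$. If $m\ge(C_*(p)+\varepsilon)k\log(n/k)$, then each deterministic sequence of $k$-sparse unit vectors is recovered with probability tending to one. If $m\le(C_*(p)-\varepsilon)k\log(n/k)$, then some such sequence is recovered with probability tending to zero. Moreover,*
$$
\max\left\{2,\Big(\frac{16}{16-\pi^2}\Big)^{\frac p{2-p}}\right\}c_p\le C_*(p)\le\frac4{4-\pi}\,c_p. \tag{3.3}
$$

For example, $0.35<C_*(1/2)<0.83$.

**Remark 3.1.** Some signals need far fewer measurements than (1.2) prescribes. Suppose that $|x_i|$ is proportional to $2^{-i}$ for $i\le k$. With $d=\|x-u\|_2$, we have
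$$
g(u)\le\sum_{i\le k}\min\{|x_i|^p,\ d|x_i|^{p-1}\}\le Cd^p.
$$
Hence $T_p(x)$ is bounded. In the regime of Theorem 3.2, $\varepsilon k\log(n/k)$ measurements then suffice for every $\varepsilon>0$.

**Remark 3.2.** The lower bound in Theorem 3.3 also applies to the simultaneous recovery of all $k$-sparse signals. We do not determine the exact constant for that problem, and we do not have a closed form for $V_p$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

#### 4.1.1. Auxiliary Results

**Lemma 4.1.** *(a) For $q,\sigma\ge0$, we have $\mathbb E(|qR+\sigma\xi|-R)^2\ge\eta\,((1-q)^2+\sigma^2)$.*

*(b) For $a\in\mathbb C$ and $\rho\ge0$, we have $\operatorname{Var}(\xi-\rho\operatorname{sgn}(a+\xi))\ge\eta$.*

*Proof.* (a) Let $\xi'$ be an independent copy of $\xi$, and put $\varphi(c)=\mathbb E\,|\xi'|\,|c\xi'+\sqrt{1-c^2}\,\xi|$. By the Hermite expansion, $\varphi$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. Since $\varphi(0)=\pi/4$ and $\varphi(1)=1$, we get $1-\varphi(c)\ge\eta(1-c)$.

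Write $(q,\sigma)=\rho(c,\sqrt{1-c^2})$. The expectation in (a) equals $(1-\rho)^2+2\rho(1-\varphi(c))$, while $(1-q)^2+\sigma^2=(1-\rho)^2+2\rho(1-c)$. This proves (a).

(b) Put $Z=\operatorname{sgn}(a+\xi)$ and $t=|a|^2/2$. Let $i_j(t)=e^{-t}I_j(t)$, where $I_j$ is the modified Bessel function. The Bessel recurrences give
$$
i_0'=i_1-i_0,\qquad (i_0+i_1)'=-i_1/t.
$$
Using $|z|^{-1}=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2|z|^2}ds$ and substituting $s=\tan\phi$, we find
$$
\mathbb E|a+\xi|^{-1}=\frac2{\sqrt\pi}\int_0^{\pi/2}e^{-|a|^2\sin^2\phi}\,d\phi=\sqrt\pi\,i_0(t).
$$
The field $\operatorname{sgn}z$ has divergence $1/|z|$. Gaussian integration by parts therefore gives $\operatorname{Re}\mathbb E\bar\xi Z=\frac{\sqrt\pi}2i_0$. As a function of $a$, the field $\mathbb EZ$ is radial with divergence $\sqrt\pi\,i_0$. Hence
$$
|a|\,|\mathbb EZ|=\sqrt\pi\int_0^ti_0(s)\,ds=\sqrt\pi\,t(i_0+i_1).
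$$
Minimizing over $\rho$ yields
$$
\operatorname{Var}(\xi-\rho Z)\ge1-\frac\pi4\cdot\frac{i_0^2}{1-\frac\pi2t(i_0+i_1)^2}.
$$
It remains to show that $Q(t):=i_0^2+\frac\pi2t(i_0+i_1)^2\le1$. We have $Q(0)=Q(\infty)=1$ and
$$
Q'=(i_0-i_1)\,i_0\left(\frac\pi2\Big(1+\frac{I_1}{I_0}\Big)-2\right).
$$
The ratio $I_1/I_0$ increases from $0$ to $1$. Thus $Q$ first decreases and then increases, so $Q\le1$. □

**Lemma 4.2.** *Let $b$ be a control with horizon $\tau$, and let $D$ be square integrable and $\mathcal F_\tau$-measurable. Then $b$ extends to a control $b'$ with*
$$
W(b')=W(b)-D,\qquad J(b')=J(b)+\|D\|^p/\gamma_p.
$$

*Proof.* Assume $D\ne0$ and put $\tau'=(1-p)\|D\|^2$. For $0\le t<\tau'$, solve
$$
dD_t=b'_{\tau+t}\,dt+dB_{\tau+t},\qquad b'_{\tau+t}=-\frac{(1-p/2)D_t}{\tau'-t},\qquad D_0=D.
$$
Itô's formula gives $\|D_t\|^2=(\tau'-t)/(1-p)$. So $D_t\to0$ in $L^2$, and the added displacement is $-D$. The added cost is
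$$
\int_0^{\tau'}\left(\frac{1-p/2}{\sqrt{(1-p)(\tau'-t)}}\right)^{2-p}dt=\frac{\|D\|^p}{\gamma_p}.\qquad\square
$$

#### 4.1.2. Proof of (3.1) and (3.2)

The upper bound in (3.1) is Lemma 4.2 with $\tau=0$ and $D=(q-1)R+\sigma\xi$.

For the lower bound, let $b$ satisfy the constraint in Definition 3.1. Set
$$
Y_t=qR+\sigma\xi+B_\tau+\int_0^tb_s\,ds,\qquad H_t=Y_t-R\operatorname{sgn}Y_t,
$$
$$
y(t)=\mathbb E(|Y_t|-R)^2-\eta(\tau-t).
$$
Then $y(\tau)=0$, and $y(0)\ge\eta d^2$ by Lemma 4.1(a). For $t<\tau$, the conditional law of $Y_t$ given $\mathcal F_t$ is complex Gaussian with variance $\tau-t$. In particular $Y_t\ne0$ almost surely, and Lemma 4.1(b) gives
$$
\|\mathbb E(H_t\mid\mathcal F_t)\|^2\le y(t).
$$
The paths of $Y$ are absolutely continuous, and $\int_0^\tau\|b_t\|\,dt<\infty$. By Fubini's theorem, $y$ is absolutely continuous. Since $b_t$ is $\mathcal F_t$-measurable,
$$
y'=\eta+2\operatorname{Re}\mathbb E\,\overline{b_t}H_t\ge\eta-2\|b_t\|\sqrt y.
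$$
Elementary calculus shows that $\gamma_p=\frac p2\max_{s>0}(2s-1)s^{p-2}$. Taking $s=\|b_t\|\sqrt y/\eta$, we obtain, wherever $y>0$,
$$
-(y^{p/2})'\le\gamma_p\,\eta^{p-1}\|b_t\|^{2-p}.
$$
Integration up to the first zero of $y$ gives $(\eta d^2)^{p/2}\le\gamma_p\eta^{p-1}J(b)$, which proves (3.1).

Finally, $(1-q(u))^2+\sigma(u)^2=\min_{|c|=1}\|x-cu\|_2^2$, and $g(cu)=g(u)$ for $|c|=1$. So (3.2) follows from (3.1). □

### 4.2. Proof of Theorem 3.2

#### 4.2.1. Auxiliary Results

A competitor may lie arbitrarily close to $x$, so we rescale the control problem. For $R>0$ and $U\in\mathbb C$, put
$$
f_r(R,U)=\frac{|R+rU|-R}{r}\quad(r>0),\qquad f_0(R,U)=\operatorname{Re}U.
$$
The function $f_r(R,\cdot)$ is 1-Lipschitz and vanishes at $0$. Its modulus is the distance to its zero set. Differentiating the expression $f_r=(2R\operatorname{Re}U+r|U|^2)/(|R+rU|+R)$ in $r$ gives
$$
|f_r(R,U)-f_{r'}(R,U)|\le2|r-r'|\,|U|^2/R. \tag{4.1}
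$$
Let
$$
\Theta=\{(r,\omega)\in[0,\infty)\times\mathbb R^2:\ |\omega|\le1,\ \omega_2\ge0,\ 1+r\omega_1\ge0\}.
$$
For $(r,\omega)\in\Theta$, define
$$
U_\omega=\omega_1R+\omega_2\xi,\qquad \mathcal E_{r,\omega}(b)=\|f_r(R,U_\omega+W(b))\|,
$$
$$
v(r,\omega)=\inf\{J(b):\mathcal E_{r,\omega}(b)=0\}.
$$
Brownian scaling gives
$$
V_p(1+r\omega_1,r\omega_2)=r^pv(r,\omega)\qquad(r>0). \tag{4.2}
$$
Every control $b$ with horizon $\tau$ satisfies
$$
v(r,\omega)\le J(b)+\mathcal E_{r,\omega}(b)^p/\gamma_p, \tag{4.3}
$$
$$
\sqrt{\eta(|\omega|^2+\tau)}\le\mathcal E_{r,\omega}(b)+\int_0^\tau\|b_t\|\,dt\le\mathcal E_{r,\omega}(b)+\tau^{\frac{1-p}{2-p}}J(b)^{\frac1{2-p}}. \tag{4.4}
$$
For (4.3), use Lemma 4.2 to move the endpoint to a nearest zero of $f_r(R,\cdot)$. For (4.4), Lemma 4.1(a) gives $\|f_r(R,U_\omega+B_\tau)\|^2\ge\eta(|\omega|^2+\tau)$ when $r>0$, and this is immediate when $r=0$. Then apply the Lipschitz property and Hölder's inequality.

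**Lemma 4.3.** *The function $v$ is uniformly continuous on $\Theta$.*

*Proof.* By (4.3) with $\tau=0$, we have $v\le1/\gamma_p$. Fix $0<\delta<1$, and take $b$ with $\mathcal E_{r,\omega}(b)=0$ and $J(b)\le v(r,\omega)+\delta$. Since $\frac{1-p}{2-p}<\frac12$, (4.4) shows that $\tau\le C$ and that $Y=\int_0^\tau|b_t|\,dt$ satisfies $\|Y\|\le C$.

We have $\sum_{j\ge0}4^j\,\mathbb P(Y>2^j)\le2\|Y\|^2$. Hence there is an $M\ge1$, bounded in terms of $p$ and $\delta$, with $M^2\,\mathbb P(Y>M)\le\delta^4$. Let $b'$ be $b$ switched off when $\int_0^t|b_s|\,ds$ reaches $M$. Then $J(b')\le J(b)$.

Put $U'=U_\omega+W(b')$ and $Z=|U_\omega+B_\tau|$. Then $|U'|\le Z+M$, and each moment of $Z$ is uniformly bounded. Since $f_r(R,U')=0$ on $\{Y\le M\}$,
$$
\mathcal E_{r,\omega}(b')\le\|(Z+M)\mathbf 1_{\{Y>M\}}\|\le C\delta.
$$
By (4.1) and $|f_r|\le|U|$,
$$
|f_r(R,U')-f_{r'}(R,U')|^2\le4|r-r'|(Z+M)^3/R.
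$$
Since $\mathbb ER^{-3/2}<\infty$, Hölder's inequality bounds the expectation by $CM^3|r-r'|$. Now (4.3) gives
$$
v(r',\omega')\le v(r,\omega)+\delta+C\big(\delta+M^{3/2}|r-r'|^{1/2}+|\omega-\omega'|\big)^p.
$$
Exchanging the two points completes the proof. □

**Lemma 4.4.** *Let $(r,\omega)\in\Theta$, $K>0$, $\mu_1,\dots,\mu_\nu>0$ and $t_1,\dots,t_\nu\ge0$. Split $[0,\tau]$, $\tau=\sum_jt_j$, into consecutive intervals $\mathcal I_j$ of lengths $t_j$. Define*
$$
\Phi_\nu=Kf_r^2,\qquad \Phi_{j-1}(R,U)=-\mu_j\log\mathbb E_\xi\exp\big(-\Phi_j(R,U+\sqrt{t_j}\,\xi)/\mu_j\big). \tag{4.5}
$$
*Then $0\le\Phi_0(R,U)\le K(|U|^2+\tau)$, and some control with horizon $\tau$ satisfies*
$$
K\mathcal E_{r,\omega}(b)^2+\sum_j\mu_j\int_{\mathcal I_j}\|b_t\|^2dt=\mathbb E\,\Phi_0(R,U_\omega).
$$

*Proof.* We suppress $R$. For $t\in\mathcal I_j$, define $\Phi(t,U)$ by the right side of (4.5), with $t_j$ replaced by the time remaining in $\mathcal I_j$. Jensen's inequality and backward induction give $0\le\Phi(t,U)\le K(|U|^2+\tau-t)$.

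The bound $|\nabla\Phi_\nu|^2\le4K\Phi_\nu$, valid almost everywhere, also propagates backward. Indeed, let $\widetilde{\mathbb E}$ be the Gaussian expectation tilted by $e^{-\Phi_j/\mu_j}$. Then $\nabla\Phi=\widetilde{\mathbb E}\nabla\Phi_j$, and $\widetilde{\mathbb E}\Phi_j\le\Phi$ by Jensen's inequality.

Inside $\mathcal I_j$, the function $\Phi$ is smooth and solves
$$
\partial_t\Phi+\tfrac14\Delta\Phi=\frac{|\nabla\Phi|^2}{4\mu_j}.
$$
Starting from $U_\omega$, solve $dX_t=b_t\,dt+dB_t$ with $b_t=-\nabla\Phi(t,X_t)/(2\mu_j)$. The drift has uniform linear growth and is locally Lipschitz before the right endpoint of each interval. So there is a strong solution with finite moments, and it extends continuously to each endpoint. By Itô's formula, $\Phi(t,X_t)$ has drift $-\mu_j|b_t|^2$. Take expectations and sum over $j$. □

We also use the following bound [19, Corollary 5.35]:

**(G)** For $a\ge b$, the singular values of an $a\times b$ matrix with independent real $\mathcal N(0,1)$ entries lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.

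For the rest of Section 4.2, put
$$
S=\operatorname{supp}x,\qquad L=\log(n/k),\qquad N=m/L.
$$
Multiply the rows of $A$ by unimodular numbers so that $R_i:=(Ax)_i>0$. This does not change (1.1). The $R_i$ are independent copies of $R$. By circular symmetry, $A(I-xx^*)$ keeps its law and is independent of them.

For $h$ supported in $S$ with $\langle h,x\rangle$ real, put
$$
\omega(h)=\big(\langle h,x\rangle,\ \|h-\langle h,x\rangle x\|_2\big).
$$
This map is 1-Lipschitz, and $|\omega(h)|=\|h\|_2$. The pairs $(R_i,(Ah)_i)$ are independent copies of $(R,U_{\omega(h)})$. The columns outside $S$ are standard Gaussian and independent of these pairs.

#### 4.2.2. Proof of (i) in Theorem 3.2

Adding rows shrinks the feasible set, so we may take $m=\lceil(T_p(x)+\varepsilon k)L\rceil$. By (3.2), there is a constant $\varepsilon_1>0$ such that
$$
\varepsilon k\le N\le Ck,\qquad (T_p(x)/N)^{1-p/2}\le1-\varepsilon_1.
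$$
In particular, $k=o(m)$. With probability tending to one,
$$
\min_iR_i\ge\frac1m,\qquad \|Aa\|_2\le C\sqrt m\Big(\|a\|_2+\frac{\|a\|_1}{\sqrt k}\Big)\quad\text{for all }a\in\mathbb C^n. \tag{4.6}
$$
The first bound follows from $\mathbb P(R<1/m)\le m^{-2}$. For $k$-sparse $a$, the second follows from (G) and a union bound over supports. A general $a$ is split into blocks of $k$ entries in order of decreasing modulus.

If recovery fails, there is a feasible $z\ne x$ with $\langle z,x\rangle\ge0$ and $\|z\|_p\le\|x\|_p$. Write
$$
z=x+r(h+w),\qquad \operatorname{supp}h\subset S,\quad \operatorname{supp}w\subset S^c,\quad \|h\|_2^2+\|w\|_2^2=1.
$$
Then $0<r\le1+k^{1/p}$, and
$$
\|w\|_p^p\le r^{-p}g(x+rh)\le\|h\|_p^p\le k^{1-p/2}.
$$
Put $\kappa=N^{p/2-1}\|w\|_p^p$, so that $\kappa\le C$. The definition of $T_p$ and (4.2) give
$$
\kappa\le(1-\varepsilon_1)\,v(r,\omega(h)). \tag{4.7}
$$
We exclude all such $z$ at once. Fix a small $\zeta\in(0,1)$, to be chosen in terms of $p$ and $\varepsilon$.

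**(a) Discretization.** Consider the pairs $(r,h)$ with $0<r\le1+k^{1/p}$, $\operatorname{supp}h\subset S$, $\langle h,x\rangle$ real and $(r,\omega(h))\in\Theta$. This set contains a deterministic net of cardinality $e^{o(m)}$ such that each pair has a net point $(\tilde r,\tilde h)$ with
$$
|r-\tilde r|\le m^{-2},\qquad \|h-\tilde h\|_2\le\zeta.
$$
Round the real and imaginary parts of $w$ toward zero to multiples of $\zeta/\sqrt N$, and call the result $\tilde w$. Then $|\tilde w_i|\le|w_i|$ and $|w_i-\tilde w_i|\le\min\{|w_i|,2\zeta/\sqrt N\}$. The bound on $\|w\|_p^p$ gives
$$
\|w-\tilde w\|_2+\|w-\tilde w\|_1/\sqrt k\le C\zeta^{1-p}.
$$
Splitting the entries of $w$ at modulus $k^{-1/2}$ gives $\|w\|_1\le2\sqrt k$, so $\|A(h+w)\|_2\le C\sqrt m$. Feasibility means that $f_r(R_i,(A(h+w))_i)=0$ for every $i$. By (4.1) and (4.6), for large $n$,
$$
\frac1m\sum_if_{\tilde r}\big(R_i,(A(\tilde h+\tilde w))_i\big)^2\le C\zeta^{2-2p}. \tag{4.8}
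$$

A vector of this lattice in the unit ball has $s\le N/\zeta^2$ nonzero entries. For given $s$, the number of such vectors is at most
$$
\binom ns e^{N/\zeta^2}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{2s}\le\exp\big(sL+k+3N/\zeta^2\big)=e^{sL+o(m)}. \tag{4.9}
$$

Let $1/\zeta=\lambda_1>\dots>\lambda_\nu$ be the possible nonzero values of $\min\{\sqrt N|\tilde w_i|,1/\zeta\}$. This list depends only on $\zeta$. Split $\tilde w=w^1+\dots+w^\nu$ according to these values, and set
$$
t_j=\|w^j\|_2^2,\qquad n_j=\|w^j\|_0,\qquad \mu_j=(1-p/2)\lambda_j^p,\qquad K=\zeta^{p-1}.
$$
There are only polynomially many possible vectors $(t_j)$ in $m$. Moreover,
$$
\frac1N\sum_j\mu_jn_j\le\Big(1-\frac p2\Big)\kappa,\qquad \sum_jt_j\lambda_j^{p-2}\le\kappa+\zeta^{2-p}. \tag{4.10}
$$

**(b) A union bound over levels.** Fix $(\tilde r,\tilde h)$ and $(t_j)$, and put $\tilde\omega=\omega(\tilde h)$. These data determine the functions $\Phi_j$ in (4.5). For a fixed $\tilde w$ with these $t_j$, define
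$$
\Psi_j=\sum_{i=1}^m\Phi_j\big(R_i,(A(\tilde h+w^1+\dots+w^j))_i\big),\qquad D_j=\frac{\Psi_{j-1}-\Psi_j}{\mu_j}.
$$
The vector $Aw^j$ has independent complex Gaussian entries of variance $t_j$, and it is independent of the columns used before it. Given those columns, $e^{D_j}$ has conditional mean one by (4.5). By Markov's inequality, the bound
$$
D_1+\dots+D_j\le(n_1+\dots+n_j)L+\zeta^2m \tag{4.11}
$$
fails with probability at most $\exp(-(n_1+\dots+n_j)L-\zeta^2m)$.

With the above data fixed, this event depends on $\tilde w$ only through $w^1+\dots+w^j$. By (4.9), with probability $1-e^{-\zeta^2m+o(m)}$, the bound (4.11) holds for all net points, all $\tilde w$ and all $j$.

Next, $\Psi_0$ is a sum of independent, identically distributed, nonnegative variables with second moment at most $CK^2$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and Chernoff's method give
$$
\mathbb P\big(\Psi_0/m<\mathbb E\Phi_0(R,U_{\tilde\omega})-\zeta\big)\le\exp\big(-m\zeta^2/(CK^2)\big).
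$$
This also survives a union bound over the net points and the vectors $(t_j)$.

We work on the intersection of these events. Since the $\mu_j$ decrease, Abel summation of (4.11) gives
$$
\Psi_0-\Psi_\nu=\sum_j\mu_jD_j\le L\sum_j\mu_jn_j+\mu_1\zeta^2m.
$$
By (4.8), $\Psi_\nu\le C\zeta^{1-p}m$. Together with (4.10), this yields
$$
\mathbb E\Phi_0(R,U_{\tilde\omega})\le(1-p/2)\kappa+C\zeta^{1-p}. \tag{4.12}
$$

**(c) The resulting control.** Let $b$ be the control of Lemma 4.4. Its horizon is $\tau=\|\tilde w\|_2^2\le1$. The weighted arithmetic–geometric mean inequality gives
$$
\|b_t\|^{2-p}\le\mu_j\|b_t\|^2+\frac p2\lambda_j^{p-2}\qquad(t\in\mathcal I_j).
$$
By (4.10) and (4.12),
$$
J(b)+\zeta^{p-1}\mathcal E_{\tilde r,\tilde\omega}(b)^2\le\kappa+C\zeta^{1-p}. \tag{4.13}
$$
In particular, $\mathcal E_{\tilde r,\tilde\omega}(b)\le C\zeta^{(1-p)/2}$. By (4.3) and Lemma 4.3, for large $n$,
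$$
v(r,\omega(h))\le\kappa+\delta(\zeta),
$$
where $\delta(\zeta)$ does not depend on $n$ or $z$ and tends to zero with $\zeta$. Now (4.7) forces $\kappa\le\delta(\zeta)/\varepsilon_1$.

By (4.13), the right side of (4.4) at $(\tilde r,\tilde\omega)$ therefore tends to zero with $\zeta$. On the left side, however,
$$
|\tilde\omega|^2+\tau=\|\tilde h\|_2^2+\|\tilde w\|_2^2\ge1-C\zeta^{1-p}.
$$
For small $\zeta$ this is a contradiction. □

#### 4.2.3. Proof of (ii) in Theorem 3.2

The hypothesis implies $T_p(x)\ge\varepsilon k$. A competitor remains feasible when rows are deleted, so we may increase $m$ to $\lfloor(T_p(x)-\varepsilon k/2)L\rfloor$. Then $\varepsilon k/3\le N\le Ck$, $\log n=o(m)$ and $m=o(n)$.

**(a) Choice of a control.** Choose $u$ attaining the supremum that defines $T_p(x)$ to within $\varepsilon k/4$, with $\langle u,x\rangle\ge0$. Write $u=x+rh$ with $\|h\|_2=1$, and put $\omega=\omega(h)$. By (3.1) and (4.2), $v(r,\omega)\ge\eta^{1-p/2}/\gamma_p$. Hence there is a constant $\delta_0>0$ such that
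$$
g(u)\ge r^pN^{1-p/2}\big(v(r,\omega)+\delta_0\big). \tag{4.14}
$$
Since $g(u)\le k^{1-p/2}$, the numbers $r$ are bounded. It therefore suffices to argue along a subsequence on which $(r,\omega)\to(r_*,\omega_*)\in\Theta$. By Lemma 4.3, $v(r,\omega)\to v_*:=v(r_*,\omega_*)$.

Fix a small $\delta>0$. There is a bounded control $b$, constant in time on each interval of a finite deterministic partition, with
$$
J(b)\le v_*+\delta,\qquad \mathcal E_{r_*,\omega_*}(b)\le\delta.
$$
To obtain it, take a nearly optimal control and switch it off at the times when $\|b_t\|$ exceeds a large constant. Then approximate in $L^2(dt\times\mathbb P)$ by bounded elementary processes.

**(b) Selection of columns.** Reserve $4m$ columns outside $S$, and read $\lfloor n/2\rfloor$ other columns outside $S$ one at a time. At each moment we prescribe a unit vector $e\in\mathbb C^m$ depending only on the past. We *accept* the next column $a$ if
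$$
|\langle a,e\rangle|\ge\theta,\qquad \theta^2:=L-2\log L.
$$
The acceptances are independent, each with probability $e^{-\theta^2}=kL^2/n$. We shall need at most $m+O(N)=o(kL^2)$ of them, so the supply suffices with probability tending to one. When computing distributions, we may thus regard the sequence of columns as infinite.

Rotate each accepted column so that $\alpha=\langle a,e\rangle$ is positive, and absorb the phase into its coefficient. Given the past, $\alpha^2-\theta^2$ is standard exponential. The component of the column in $e^\perp$ is an independent standard Gaussian vector.

**(c) Realizing the control.** We build $m$ independent copies $(R_i,\xi_i,B^i)$ of $(R,\xi,B)$. The first two components come from $(Ah)_i=\omega_1R_i+\omega_2\xi_i$, with auxiliary $\xi_i$ if $\omega_2=0$.

Suppose the paths have been built up to the start of a partition interval of length $t$. Let $\beta\in\mathbb C^m$ list the values of the control on this interval for the $m$ copies. Take $e=\beta/\|\beta\|_2$, or any $e$ if $\beta=0$, and accept
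$$
s=\max\{1,\lceil t\|\beta\|_2^2/\theta^2\rceil\}=O(N)
$$
columns. Give each rotated column the coefficient $\sqrt{t/s}$. Their contribution is
$$
\sqrt{t/s}\,\Big(\sum_{j\le s}\alpha_j\Big)e+\sqrt t\,Z^\perp,
$$
where $Z^\perp$ is standard Gaussian in $e^\perp$. Put $Z=Z^\perp+Z_0e$ with an auxiliary standard complex Gaussian $Z_0$. Then $Z$ is standard Gaussian in $\mathbb C^m$ and independent of the past. Use $\sqrt t\,Z_i$ as the increment of $B^i$, and fill in the paths with independent auxiliary Brownian bridges.

The contribution differs from $t\beta+\sqrt t\,Z$ by a vector of norm at most
$$
\sqrt{t/s}\sum_{j\le s}(\alpha_j-\theta)+\sqrt t\,\theta+\sqrt t\,|Z_0|.
$$
This is $o(\sqrt m)$ in probability, because $\mathbb E(\alpha_j-\theta)\le1/(2\theta)$ and $\theta^2=o(m)$. By the law of large numbers, $\|\beta\|_2^2/m$ converges in probability to the second moment of the control on this interval. The $p$-th powers of the moduli of the coefficients sum to
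$$
s^{1-p/2}t^{p/2}=N^{1-p/2}\Big(t\,\big(\|\beta\|_2^2/m\big)^{1-p/2}+o(1)\Big).
$$

Summing over the finitely many intervals gives a vector $w$ supported outside $S$. Up to $o(\sqrt m)$ in probability, $Aw$ is the vector of the $m$ copies of $W(b)$. By dominated convergence, $f_r(R,U_\omega+W(b))$ tends to $f_{r_*}(R,U_{\omega_*}+W(b))$ in $L^2$. Hence, with probability tending to one,
$$
\|w\|_p^p\le N^{1-p/2}(v_*+2\delta),\qquad \frac1m\sum_if_r\big(R_i,(A(h+w))_i\big)^2\le4\delta^2. \tag{4.15}
$$

**(d) Exact feasibility.** By (4.15), there is a $y\in\mathbb C^m$ with $\|y\|_2\le2\delta\sqrt m$ such that $f_r(R_i,(A(h+w)+y)_i)=0$ for every $i$. We represent $y$ by unused columns. By (G) and $\log n=o(m)$, every column satisfies $\|a\|_2^2\le2m$ with probability tending to one.

Start from $y_0=y$. Given $y_j\ne0$, accept a column $a$ for the direction $y_j/\|y_j\|_2$. Set $y_{j+1}=y_j-ca$, where $|c|=\theta\|y_j\|_2/(2m)$ and $\langle ca,y_j\rangle>0$. Then
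$$
\|y_{j+1}\|_2^2\le\Big(1-\frac{\theta^2}{2m}\Big)\|y_j\|_2^2.
$$
After $m$ steps the residual has norm at most $e^{-\theta^2/4}\|y\|_2$. The $p$-th powers of the moduli of these coefficients sum to at most
$$
\Big(\frac{\theta\|y\|_2}{2m}\Big)^p\sum_{j\ge0}e^{-pj\theta^2/(4m)}\le C\delta^pN^{1-p/2}.
$$
Regard the reserved columns as a real $2m\times4m$ matrix. By (G), its smallest singular value is at least $\sqrt m/C$ with probability tending to one. These columns therefore represent the residual exactly, at a cost of at most
$$
Cm^{1-p/2}e^{-p\theta^2/4}=o(N^{1-p/2}).
$$

We have found $w'$, supported outside $S$, with $Aw'=y$ and $\|w'\|_p^p\le C\delta^pN^{1-p/2}$. The vector $z=u+r(w+w')$ satisfies $|Az|=|Ax|$. By (4.14) and (4.15),
$$
\|z\|_p^p-\|x\|_p^p\le r^pN^{1-p/2}\big(2\delta+C\delta^p-\delta_0+o(1)\big).
$$
This is negative when $\delta$ is small and $n$ is large. □

### 4.3. Proof of Theorem 3.3

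The recovery statement follows from Theorem 3.2(i).

For failure, choose a unit vector $x_0$ with $k_0$ nonzero entries and $T_p(x_0)\ge(C_*(p)-\varepsilon/4)k_0$. Let $x$ consist of $j=\lfloor k/k_0\rfloor$ copies of these entries, divided by $\sqrt j$ and padded with zeros. Replicating $u$ in the same way preserves $q(u)$ and $\sigma(u)$ and multiplies $g(u)$ by $j^{1-p/2}$. Thus, for large $k$,
$$
T_p(x)\ge jT_p(x_0)\ge(C_*(p)-\varepsilon/2)k,
$$
and Theorem 3.2(ii) applies.

The upper bound in (3.3) follows from (3.2). The lower bounds come from two examples.

**(a) A flat signal.** Let $x$ have $k$ entries of modulus $k^{-1/2}$, and take $u=0$, so that $g(u)=k^{1-p/2}$. Use no drift until time $\tau=\pi^2/16$. Then
$$
\mathbb E(|B_\tau|-R)^2=1+\tau-\frac\pi2\sqrt\tau=1-\frac{\pi^2}{16}.
$$
Lemma 4.2 gives $V_p(0,0)\le(1-\pi^2/16)^{p/2}/\gamma_p$. Hence
$$
\frac{T_p(x)}k\ge\Big(\frac{16}{16-\pi^2}\Big)^{\frac p{2-p}}c_p.
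$$

**(b) A signal with one dominant entry.** Let $x$ have one entry $\sqrt{1-r^2}$ and $j$ entries $r/\sqrt j$, and let $u$ keep only the first entry. Then $g(u)=r^pj^{1-p/2}$, and $u=x+rh$ with $\omega(h)=(-r,\sqrt{1-r^2})$. Let $r\to0$ and then $j\to\infty$. By (4.2) and Lemma 4.3,
$$
C_*(p)\ge v(0,(0,1))^{-2/(2-p)}.
$$
Let $b$ be the control of Lemma 4.2 for $\tau=0$ and $D=\xi$. Its law is circularly symmetric, so $\|\operatorname{Re}b_t\|=\|b_t\|/\sqrt2$. The control $\operatorname{Re}b$ already steers the real part of the endpoint to zero. Therefore $v(0,(0,1))\le2^{p/2-1}/\gamma_p$, and $C_*(p)\ge2c_p$. □
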